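# THE NUMBER OF SENSORS NEEDED BY RANDOM SPARSE-INTEGER MEASUREMENT MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random sparse-integer matrix has independent entries that vanish with probability $1-p$ and are otherwise uniform on $\{1,\dots,M\}$. We determine how many rows it needs, with high probability as $k\to\infty$, to distinguish all $k$-sparse signals in $\mathbb R^n$ without noise. We assume that $p\le 1/2$, that $n\ge 4k$, and that $pk$ exceeds a fixed power of $\log(kM)$. Up to polylogarithmic factors, there is a transition at $n/k=M\sqrt{pk}$. Below it, the number of rows is
$$2k+\frac{\log(n/k)+O(\log\log kM)}{\log(1/(1-p))},$$
and no real matrix of density $p$ improves on this beyond the error term. Above it, the number is $2k\log(n/2k)/\big(\log(M\sqrt{pk})+O(\log\log kM)\big)$. For uniformly random $0/1$ or $\pm1$ matrices with $4k\le n\le k^{3/2-\varepsilon}$, we obtain $2k+\log_2(n/k)+O_\varepsilon(1)$.

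## 1. INTRODUCTION

*Compressive Sensing* (CS) aims to recover a $k$-sparse signal $\boldsymbol x\in\mathbb R^n$ from $m\ll n$ measurements $\boldsymbol{Ax}$. Without noise, this is possible for every such signal exactly when every $2k$ columns of $\boldsymbol A$ are linearly independent [1]. A generic real matrix achieves this with $m=2k$, but many sensing devices cannot realize such a matrix.

Zhang, Abdi and Fekri [2] describe one such device. In their miRNA sensor, the entry $A_{ij}$ counts the plasmids of type $j$ in sensor $i$, so the entries are small non-negative integers and most are zero. They model $\boldsymbol A$ as a random matrix with density $p$ and largest entry $M$, and they bound its coherence and RIP constant in order to estimate the number of sensors. Guarantees based on coherence require about $k^2$ sensors [1]. Here we find the number that this ensemble actually needs for unique recovery.

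The closest earlier work is by Ferber, Sah, Sawhney and Zhu [3]. For dense random $\pm1$ matrices with polynomially many columns, their threshold amounts to $m=(2+o(1))k\max\{1,\,2\log(n/k)/\log k\}$. For $n\le k^{3/2-\varepsilon}$, this leaves the excess over $2k$ undetermined. In [4, 5, 6], bounded integer matrices with no vanishing maximal minor are studied. In [7, 8], robust convex recovery with Bernoulli matrices is analyzed, which takes at least of order $k\log(n/k)$ rows.

Sharp singularity estimates for square matrices are known [9, 10, 11, 12]. They are on an exponential scale, whereas a union bound over all sets of $2k$ columns needs probabilities of order $(k/n)^{2k}$. The inverse Littlewood–Offord theorem of [13] gives savings of that size for kernel vectors whose concentration probability is polynomially large. With only logarithmically many spare rows, exponentially small concentration probabilities must be handled too.

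Put $s=2k$, $Q=M\sqrt{ps}$, $\ell=\log(sM)$ and $\lambda=\log\frac1{1-p}$. Assume $p\le1/2$, $n\ge2s$, $ps\ge\ell^{20}$ and $k\to\infty$. Our results are the following.

- If $n/s\le Q/\ell^5$, then with high probability the number of sensors needed is $s+(\log(n/s)+O(\log\ell))/\lambda$. The error $O(\log \ell)$ becomes $O_\delta(1)$ when $n/s\le Q^{1-\delta}/\ell^4$ for a fixed $\delta>0$ (Theorem 11). The matching lower bound holds for every real matrix of density at most $p$ (Lemma 9).
- If $n/s\ge Q/\ell^5$, then with high probability the number is $s\log(n/s)/(\log Q+O(\log\ell))$ (Theorem 11).
- For uniform $0/1$ or $\pm1$ entries and $n\le k^{3/2-\varepsilon}$, we determine the number of rows up to an additive constant (Corollary 12).

The main tool is Theorem 7, a large-deviation bound for the kernel vector of a random matrix. Its proof uses the threshold scale, random rounding and descent path of Tikhomirov [9], who also uses an energy decrement. We run the decrement on a high power of the smoothed density and count the near-periods by Fourier analysis, in the spirit of [13, 14]. This saves a factor of almost $Q$ per constrained coordinate, even at exponentially small concentration.

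## 2. SYSTEM MODEL

As in [2], the entries of $\boldsymbol A$ are independent copies of a variable $\xi$ with
$$\mathbb P\{\xi=0\}=1-p,\qquad \mathbb P\{\xi=a\}=p/M,\quad 1\le a\le M .$$
The nonzero column gains in [2] do not affect linear independence, so we omit them.

**Definition** (Number of sensors, $m_*$). Add independent rows to $\boldsymbol A$ one at a time. Then $m_*$ is the first $m$ at which every $s=2k$ columns are linearly independent.

With $Q,\ell,\lambda$ as above, we assume throughout that
$$0<p\le \tfrac12,\qquad n\ge 2s,\qquad ps\ge \ell^{20}, \tag{1}$$
and that $s$ exceeds a large absolute constant. In particular $\ell^{10}\le Q\le e^{\ell}$ and $p\le\lambda\le \min\{2p,\log 2\}$. We put $H=Q/\ell^3$.

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line. For real $t$, $\|t\|$ is the distance to the nearest integer. The vector $\boldsymbol\xi$ consists of independent copies of $\xi$, and
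$$\rho(\boldsymbol v)=\mathbb P\{\langle\boldsymbol\xi,\boldsymbol v\rangle=0\},\qquad \Gamma(\boldsymbol v)=\mathbb E\,e^{-|\langle\boldsymbol\xi,\boldsymbol v\rangle|/Q}.$$
For $\boldsymbol v\in\mathbb R^s$ we have $\Gamma(\boldsymbol v)\ge\rho(\boldsymbol v)\ge(1-p)^s\ge2^{-s}$.

## 3. ANALYSIS OF KERNEL VECTORS

In this section, we show that a kernel vector $\boldsymbol v$ is very unlikely to have a large value of $\rho(\boldsymbol v)$. We first exclude vectors whose coordinates decay quickly. We then round the remaining vectors to integer vectors and count the latter.

### 3.1. Small-ball probabilities

Let $\varphi(t)=\mathbb Ee^{2\pi i t\xi}$ and $I_j=\int_0^1|\varphi(t)|^j\,dt$.

**Lemma 1.** *We have*
$$1-|\varphi(t)|^2\ge \tfrac p2\min\{1,M^2\|t\|^2\}. \tag{2}$$
*Moreover, the following hold for a nonzero real vector $\boldsymbol w$.*

*(a) If $\boldsymbol w$ has at least $j\ge1$ nonzero coordinates, then every atom of $\langle\boldsymbol\xi,\boldsymbol w\rangle$ has mass at most $I_j\le C/(M\sqrt{pj})+e^{-pj/4}$.*

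*(b) If at least $j$ coordinates have modulus at least $1$, then $\mathbb P\{|\langle\boldsymbol\xi,\boldsymbol w\rangle|\le\frac14\}\le e^{-\min\{pj,1\}/8}$.*

*(c) For every interval $I$ of length $D\ge\|\boldsymbol w\|_\infty$,*
$$\mathbb P\{\langle\boldsymbol\xi,\boldsymbol w\rangle\in I\}\le \frac{CD}{M\sqrt p\,\|\boldsymbol w\|_2}+C\exp\Big(-\frac{p\|\boldsymbol w\|_2^2}{4\|\boldsymbol w\|_\infty^2}\Big).$$

*Proof.* With $\xi'$ an independent copy of $\xi$,
$$1-|\varphi(t)|^2=\mathbb E\big[1-\cos2\pi t(\xi-\xi')\big]\ge \frac pM\sum_{a=1}^M(1-\cos 2\pi ta).$$
If $\|t\|\le 1/(2M)$, each summand is at least $8a^2\|t\|^2$. Otherwise $\sum_a\cos2\pi ta\le 1/(4\|t\|)\le M/2$. This proves (2).

(a) Every atom is at most the limiting mean of $\prod_i|\varphi(tw_i)|$ over $[-T,T]$ as $T\to\infty$. Keep $j$ factors with $w_i\ne0$ and apply Hölder's inequality to obtain $I_j$. Then use (2).

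(b) Choose $j'=\min\{\lceil j/2\rceil,\lceil1/p\rceil\}$ of these coordinates with a common sign, and condition on all other entries of $\boldsymbol\xi$. The chosen part of the sum is either zero or has modulus at least $1$. Hence the probability is at most $\max\{(1-p)^{j'},1-(1-p)^{j'}\}$. The claim follows because $1/8\le(1-p)^{j'}\le e^{-\min\{pj/2,1\}}$.

(c) Esseen's inequality [15] bounds the probability by $CD\int_{|t|\le1/(2D)}\prod_i|\varphi(tw_i)|\,dt$. In this range $\|tw_i\|=|tw_i|$, and
$$\sum_i\min\{1,M^2t^2w_i^2\}\ge\min\big\{\|\boldsymbol w\|_2^2/\|\boldsymbol w\|_\infty^2,\ M^2t^2\|\boldsymbol w\|_2^2\big\}.$$
Apply (2) and integrate. ■

### 3.2. Decay of the coordinates

Let $v_1^*\ge v_2^*\ge\cdots$ be the moduli of the coordinates of $\boldsymbol v$, and let $h=\lfloor s/(160\ell)\rfloor$.

**Definition** (Tame vector). A nonzero vector is *tame* if $v_j^*\le e^{2\ell}v^*_{2j}$ for $1\le j\le h$.

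A tame vector has at least $2h$ nonzero coordinates. By Lemma 1(a) and (1),
$$\rho(\boldsymbol v)\le 1/H\qquad\text{for every tame }\boldsymbol v. \tag{3}$$
The next proof uses the classical device of letting a few rows determine the vector (see [16]).

**Lemma 2.** *If $m\ge s\max\{1,\log(n/s)/\log Q\}$, then with probability at least $1-1/s$ every nonzero $s$-sparse vector in the kernel of $\boldsymbol A$ is tame.*

*Proof.* Suppose such a vector has $v_j^*=1>e^{2\ell}v_{2j}^*$ for some $j\le h$. Let $B$ index its $2j$ largest coordinates, and let $\boldsymbol A_B$ be the corresponding columns. Then $\|\boldsymbol A_B\boldsymbol v_B\|_\infty\le sMe^{-2\ell}\le1/s$.

Among the rows of $\boldsymbol A_B$, choose a basis $R$ of the row space with maximal volume. By Cramer's rule, every row is a combination of these at most $2j$ rows with coefficients in $[-1,1]$.

For each $B$, each $R$, and each value of the entries in $R\times B$, fix a vector $\boldsymbol w\in\mathbb R^B$ with the following two properties, if one exists. It has $j$ coordinates of modulus at least $1$, and its inner products with the rows in $R$ have modulus at most $1/s$. In the situation above $\boldsymbol w$ exists, and its inner product with every row has modulus at most $2j/s\le1/4$.

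At least $m/2$ rows lie outside $R$, and they are independent of $\boldsymbol w$. By Lemma 1(b), the failure probability is at most
$$\sum_{j\le h}n^{2j}(m+1)^{2j}e^{-m\min\{pj,1\}/16}.$$
Both $\log n$ and $\log(m+1)$ are at most $2\ell m/s$, while $\min\{pj,1\}\ge160j\ell/s$. The sum is therefore at most $\sum_{j\ge1} e^{-2j\ell}\le1/s$. ■

### 3.3. Rounding to integer vectors

For the rest of this section, fix $\delta\in[1/\ell,1/2]$ and $d\in[0,s]$. Let $L=C_1/\sqrt\delta$, where the absolute constant $C_1\ge42$ is chosen in Lemma 5. We consider triples $(N,\boldsymbol r,J)$ in which $N$ is an integer, $\boldsymbol r$ is a vector of $s$ positive integers, $J\subset\{1,\dots,s\}$, and
$$L\le N\le 2L(1-p)^{-d},\qquad \prod_jr_j\le C^s,\qquad |J|=\lceil\delta s\rceil. \tag{4}$$
Note that $N\le3^s$. Let $\mathcal Y(N,\boldsymbol r,J)$ be the set of $\boldsymbol y\in\mathbb Z^s$ with $|y_j|\le Nr_j$ for all $j$ and
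$$\|\boldsymbol y_J\|_\infty\le46\ell N,\qquad \|\boldsymbol y_J\|_2\ge \tfrac12N\sqrt{\delta s},\qquad \frac{L}{14N}\le\Gamma(\boldsymbol y)\le\frac{28L}{N}. \tag{5}$$

**Lemma 3.** *There is a family of at most $C^s$ triples satisfying (4) with the following property. Let $\boldsymbol Y\in\{0,\dots,M\}^{(s-1)\times s}$ have at most $2ps^2$ nonzero entries, and suppose $\boldsymbol{Yv}=\boldsymbol 0$ for a tame $\boldsymbol v$ with $\rho(\boldsymbol v)\ge(1-p)^d$. Then, for some triple in the family, some $\boldsymbol y\in\mathcal Y(N,\boldsymbol r,J)$ satisfies $\|\boldsymbol{Yy}\|_1\le2sQ$.*

*Proof.* *Normalization.* Let $b=\lfloor h/(3\ell)\rfloor\ge s/(500\ell^2)$. Since $v_h^*\le e^{2\ell}v_{2h}^*$ and $2^{\lfloor3\ell\rfloor}>e^{2\ell}$, some $i\in[h,2h]$ has $v_{i+b}^*\ge v_i^*/2$. Scale $\boldsymbol v$ so that $\sum_{j\ge i}(v_j^*)^2=s$. Then $b(v_i^*)^2/4\le s$, so $v_i^*\le45\ell$. Let $J$ be the positions of $v_i^*,\dots,v^*_{i+\lceil\delta s\rceil-1}$. Then $\|\boldsymbol v_J\|_2^2\ge|J|$.

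Put $r_j=\max\{1,\lceil|v_j|\rceil\}$. For $j<i$, tameness gives
$$v_j^*\le45\ell\, e^{2\ell(1+\log_2(2h/j))}.$$
The product of these bounds is at most $e^{C\ell h}\le C^s$, and the ordered positions of these coordinates can be chosen in at most $(s+1)^{2h}\le C^s$ ways. On the other positions, $\sum(r_j-1)\le\sum|v_j|\le s$. Hence $\prod_j r_j\le C^s$, and $\boldsymbol r$ lies in a fixed set of at most $C^s$ vectors.

*Scale.* Let $N$ be the least positive integer with $N\Gamma(N\boldsymbol v)\ge L$. The function $\Gamma(N\boldsymbol v)$ is nonincreasing in $N$ and lies in $[(1-p)^d,1]$. Therefore $N$ satisfies (4), and $L/N\le\Gamma(N\boldsymbol v)\le2L/N$. There are at most $6^s$ choices of $(N,J)$.

*Rounding.* Round the coordinates of $N\boldsymbol v$ independently to adjacent integers so that the error $\boldsymbol\eta=\boldsymbol y-N\boldsymbol v$ has mean zero. The bounds on $|y_j|$ and on $\boldsymbol y_J$ hold for every outcome. Also $\mathbb E\|\boldsymbol{Y\eta}\|_2^2\le\|\boldsymbol Y\|_F^2/4\le sQ^2/2$. So $\|\boldsymbol{Yy}\|_1=\|\boldsymbol{Y\eta}\|_1\le2sQ$ with probability at least $3/4$.

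Let $\nu$ be the law of $\boldsymbol\xi$ reweighted by the density $e^{-|\langle\boldsymbol\xi,N\boldsymbol v\rangle|/Q}/\Gamma(N\boldsymbol v)$, and put $Z=\mathbb E_\nu e^{|\langle\boldsymbol\xi,\boldsymbol\eta\rangle|/Q}$. The triangle inequality and Jensen's inequality give
$$1/Z\le\Gamma(\boldsymbol y)/\Gamma(N\boldsymbol v)\le Z.$$
The density is at most $e^{2ps}$, so $\mathbb E_\nu e^{\|\boldsymbol\xi\|_0}\le e^{4ps}$. By Hoeffding's lemma and Jensen's inequality,
$$\mathbb E_{\boldsymbol\eta}Z\le2\,\mathbb E_\nu e^{\|\boldsymbol\xi\|_2^2/(8Q^2)}\le 2\,\mathbb E_\nu e^{\|\boldsymbol\xi\|_0/(8ps)}\le2e^{1/2}.$$
Thus $Z\le14$ with probability at least $3/4$, and some outcome has all the required properties. ■

### 3.4. Counting the integer vectors

Fix a triple satisfying (4) and write $\mathcal Y=\mathcal Y(N,\boldsymbol r,J)$. Reorder the coordinates so that $J$ comes first. Put
$$\gamma=\frac L{14N},\qquad W=e^{4\ell},\qquad q=5\ell,\qquad \Phi_*=Ne^{-3\ell}(\gamma/2)^q .$$
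For $\boldsymbol y\in\mathcal Y$ and $z\in\mathbb Z$, define
$$f_0(z)=e^{-|z|/Q},\qquad f_j(z)=\mathbb E f_{j-1}(z-\xi y_j),\qquad \Phi_j=\sum_{z}f_j(z)^q .$$
The function $f_j$ depends only on $y_1,\dots,y_j$. It has total mass at most $3Q$, and its values at neighboring points differ by a factor of at most $e^{1/Q}$. Both $\|f_j\|_\infty$ and $\Phi_j$ are nonincreasing in $j$, and $f_s(0)=\Gamma(\boldsymbol y)\ge\gamma$.

We give two ways to restrict $y_j$ once the earlier coordinates are known. The first applies when a level set of $f_{j-1}$ is small.

**Lemma 4.** *Let $0\le j'<j''\le s$ and $\theta>0$. Suppose $\|f_{j''}\|_\infty\ge2\theta$, and suppose $E_j=\{z:f_j(z)>\theta\}$ has at most $Ne^{-3\ell}$ elements for $j'\le j<j''$. Then there is a path*
$$z_{j'}\in E_{j'},\qquad z_j=z_{j-1}+a_jy_j,\quad a_j\in\{0,\dots,M\},\quad j'<j\le j'',$$
*with the following property. Call step $j$ pinned if $z_{j-1}+(a_j-a)y_j\in E_{j-1}$ for some $a\in\{0,\dots,M\}\setminus\{a_j\}$. Then*
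$$\prod_{j\ \mathrm{unpinned}}\mathbb P\{\xi=a_j\}\ge\theta/\|f_{j'}\|_\infty. \tag{6}$$
*Given $y_1,\dots,y_{j-1}$ and $z_{j-1}$, at most $N/H$ pairs $(a_j,y_j)$ make step $j$ pinned.*

*Proof.* Start from a maximum point $z_{j''}$ of $f_{j''}$. Going backward, choose $a_j$ to maximize $f_{j-1}(z_j-a_jy_j)$. The values $F_j=f_j(z_j)$ satisfy $F_{j-1}\ge F_j\ge2\theta$. At an unpinned step, every other value in the average defining $F_j$ is at most $\theta$, so
$$F_j-\theta\le\mathbb P\{\xi=a_j\}(F_{j-1}-\theta).$$
Multiplying these inequalities, and using $F_j\le F_{j-1}$ at pinned steps, gives (6).

At a pinned step, $y_j$ is determined by $a_j$, $a$ and a point of $E_{j-1}$. This leaves at most $M(M+1)Ne^{-3\ell}\le N/H$ choices. ■

The second way applies when the energy $\Phi_j$ barely decreases. Call step $j$ *slow* if $\Phi_j\ge(1-\ell^3/s)\Phi_{j-1}$.

**Lemma 5.** *Let $j>|J|$, and fix the first $j-1$ coordinates of a vector in $\mathcal Y$. If $\Phi_{j-1}>\Phi_*$, then at most $Nr_j/H$ integers $y_j\in[-Nr_j,Nr_j]$ make step $j$ slow.*

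*Proof.* Let $g=f_{j-1}^{q/2}$. Let $\sigma$ be the probability measure on $\mathbb R/\mathbb Z$ with density $|\hat g(t)|^2/\|g\|_2^2$, where $\hat g(t)=\sum_zg(z)e^{2\pi itz}$. Put $\beta=4\ell^{3/2}/Q$ and $D=\lceil46\ell N\rceil$. We first show that most of the mass of $\sigma$ lies in
$$\Theta=\{t:\ 1/(2D)\le\|t\|\le\beta\}.$$

*High frequencies.* We have $|g(z+1)-g(z)|\le(q/Q)g(z)$. Parseval's identity gives $16\int\|t\|^2d\sigma\le q^2/Q^2$. Hence $\sigma\{\|t\|>\beta\}\le1/8$.

*Low frequencies.* Let $S=\{z:f_{j-1}(z)\ge\gamma/(2e)\}$. Then
$$\sum_{z\notin S}g(z)^2\le3Q\Big(\frac\gamma{2e}\Big)^{q-1}=\frac{84\,Qe^{1-2\ell}}{L}\,\Phi_*\le\frac{\|g\|_2^2}{100}.$$
By Lemma 1(c), (5) and (1), the variable $\langle\boldsymbol\xi_J,\boldsymbol y_J\rangle$ lies in any interval of length $D$ with probability at most $CD/(QN\sqrt\delta)$. Adding further independent terms preserves this bound. So the sum of $f_{j-1}$ over any $D$ consecutive integers is at most $CD/(N\sqrt\delta)$. These integers therefore include at most $CD/(L\sqrt\delta)=CD/C_1$ points of $S$. Choose $C_1$ so that this is at most $D/100$.

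Let $\kappa$ be the uniform distribution on $D$ consecutive integers. By Cauchy–Schwarz, $\|\kappa*(g1_S)\|_2\le\|g\|_2/10$, and hence $\|\kappa*g\|_2\le\|g\|_2/5$. Since $|\hat\kappa(t)|\ge2/\pi$ for $\|t\|\le1/(2D)$, we obtain
$$\sigma\{\|t\|\le1/(2D)\}\le\pi^2/100<1/8 .$$

*Slow steps.* Jensen's inequality gives $f_j^{q/2}\le\mathbb E\,g(\cdot-\xi y_j)$, so
$$\Phi_j/\Phi_{j-1}\le\int|\varphi(ty_j)|^2\,d\sigma(t).$$
For a slow step, (2) then yields $\int\min\{1,M^2\|ty_j\|^2\}\,d\sigma\le2\ell^3/(ps)$. Since $M^2\beta^2=16\ell^3/(ps)\le1$, Markov's inequality gives $\sigma\{\|ty_j\|>\beta\}\le1/8$. Consequently
$$\sigma\{t\in\Theta:\|ty_j\|\le\beta\}\ge1/2. \tag{7}$$

For a fixed $t\in\Theta$, the number of integers $|y|\le Nr_j$ with $\|ty\|\le\beta$ is at most
$$(2Nr_j\|t\|+2)\,\frac{3\beta}{\|t\|}\le6\beta(Nr_j+2D).$$
Integrate this against $\sigma$, which does not depend on $y_j$. By (7), the number of slow values is at most $12\beta(Nr_j+2D)\le C\ell^{5/2}Nr_j/Q\le Nr_j/H$. ■

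**Lemma 6.** $|\mathcal Y|\le(CN)^sH^{-(s-\max\{d,\delta s\})}$.

*Proof.* For $\boldsymbol y\in\mathcal Y$, define three indices.

- Let $j_1$ be the largest $j$ with $\|f_j\|_\infty\ge2W\gamma$, or $0$ if there is none.
- Let $j_2=\min\{s,\max\{j_1+1,|J|\}\}$.
- Let $j_3$ be the first $j\ge j_2$ with $\Phi_j\le\Phi_*$, or $s$ if there is none.

They divide the steps into four ranges, some of which may be empty.

*Steps $j\le j_1$.* Apply Lemma 4 with $\theta=W\gamma$. The level sets have size at most $3Q/(W\gamma)\le Ne^{-3\ell}$. By (4), the product in (6) is at least $W\gamma\ge(1-p)^d$. Each factor is at most $1-p$, so at most $\min\{d,j_1\}$ steps are unpinned.

*Steps $j_1<j\le j_2$.* We impose no restriction. Together with the unpinned steps above, these number at most $\max\{d,\delta s\}+1$.

*Steps $j_2<j\le j_3$.* Here Lemma 5 applies. If this range is nonempty, then
$$\Phi_{j_2}\le3Q(2W\gamma)^{q-1}\le(4W)^q\Phi_*\le e^{25\ell^2}\Phi_* .$$
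Hence at most $1+25s/\ell$ of these steps are not slow.

*Steps $j>j_3$.* Apply Lemma 4 with $\theta=\gamma/2$, $j'=j_3$ and $j''=s$. The level sets have size at most $\Phi_*(2/\gamma)^q=Ne^{-3\ell}$. The product in (6) is at least $1/(4W)$, so at most $5\ell/p\le s/\ell$ steps are unpinned.

We now count. First specify $j_1$, $j_3$, the set of pinned steps on the two paths together with the slow steps in the third range, and the values $a_j$ at unpinned steps. On each path the product in (6) is at least $2^{-s}$, and these products sum to one over all sequences of values. So each path has at most $2^s$ such sequences, and all this information has at most $C^s$ possibilities.

Next reveal $y_1,y_2,\dots$ in order, together with $a_j$ at pinned steps. When a path begins, reveal its starting point, which has at most $N\le3^s$ possibilities. The current point of the path is then always known. By Lemmas 4 and 5, a pinned step or a slow step of the third range has at most $Nr_j/H$ possibilities. Every other step has at most $3Nr_j$, and there are at most $\max\{d,\delta s\}+30s/\ell$ other steps. Since $H^{30s/\ell}\le e^{30s}$ and $\prod_jr_j\le C^s$, the bound follows. ■

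Rounding and counting together give the main estimate of this section.

**Theorem 7.** *Assume (1), with $s$ large. Let $\boldsymbol Y$ be an $(s-1)\times s$ matrix of independent copies of $\xi$, and let $\delta\in[1/\ell,1/2]$ and $d\in[0,s]$. Then*
$$\mathbb P\big\{\exists\text{ tame }\boldsymbol v\in\ker\boldsymbol Y:\ \rho(\boldsymbol v)\ge(1-p)^d\big\}\le\Big(\frac C{\sqrt\delta}\Big)^s\Big(\frac{\ell^3}{Q}\Big)^{s-\max\{d,\delta s\}}.$$

*Proof.* By Chernoff's bound, $\boldsymbol Y$ has more than $2ps^2$ nonzero entries with probability at most $e^{-ps^2/3}\le H^{-s}$. Otherwise Lemma 3 applies. For a fixed $\boldsymbol y\in\mathcal Y(N,\boldsymbol r,J)$, Markov's inequality gives
$$\mathbb P\{\|\boldsymbol{Yy}\|_1\le2sQ\}\le e^{2s}\,\Gamma(\boldsymbol y)^{s-1}\le e^{2s}(28L/N)^{s-1}.$$
Multiply by the bound of Lemma 6, use $N\le3^s$, and sum over the at most $C^s$ triples. ■

## 4. ANALYSIS OF THE NUMBER OF SENSORS

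In this section, we bound $m_*$ from above using Theorem 7, and from below by exhibiting dependent columns.

### 4.1. Sufficient number of sensors

**Lemma 8.** *Each of the following holds with probability at least $1-2/s$.*

*(a) If $\delta\in[1/\ell,1/2]$ and $n/s\le Q^{1-\delta}/\ell^4$, then $m_*\le s+\big(\log(n/s)+\frac12\log(1/\delta)+C\big)/\lambda$.*

*(b) If $n/s\ge Q/\ell^5$, then $m_*\le\lceil s\log(n/s)/\log(Q/\ell^6)\rceil$.*

*Proof.* Let $\boldsymbol Y$ be as in Theorem 7, and let $\mathcal T$ be the event that its kernel is spanned by one tame vector $\boldsymbol v$. Put $T_u=\mathbb E[\rho(\boldsymbol v)^u1_{\mathcal T}]$. We claim that, for an absolute constant $C_2\ge1$,
$$T_u\le\Big(\frac{C_2}{K\sqrt\delta}\Big)^s\quad\text{whenever } 1\le K\le H^{1-\delta}\text{ and }(1-p)^u\le1/K. \tag{8}$$
To see this, split according to $(1-p)^d\le\rho(\boldsymbol v)\le(1-p)^{d-1}$ for $d=1,\dots,s$. By Theorem 7, each part contributes at most
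$$(C/\sqrt\delta)^s\,K^{1-d}H^{-(s-\max\{d,\delta s\})}\le(C/\sqrt\delta)^sK^{1-s}.$$
Since $sK\le2^s$, this proves (8).

Write $m=s-1+u$. In both cases below, $m$ satisfies the hypothesis of Lemma 2, and $(1-p)^u\le1/4$. A random column lies in a given subspace of dimension $r$ with probability at most $(1-p)^{m-r}$, because on that subspace some $r$ coordinates determine the others. So, while the rank is below $s-1$, each new column raises it with probability at least $3/4$. As $n\ge2s$, we have $\operatorname{rank}\boldsymbol A\ge s-1$ with probability at least $1-e^{-cs}$.

Suppose that this rank bound and the conclusion of Lemma 2 hold, but some $s$ columns are dependent. Extend a minimal dependent set of at most $s$ columns to $s$ columns of rank exactly $s-1$. Their kernel vector is tame. It is determined by some $s-1$ rows, and the other $u$ rows are orthogonal to it. The probability of this is at most
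$$\binom ns\binom m{s-1}T_u\le(en/s)^s\,2^m\,T_u. \tag{9}$$

(a) Take $K=8eC_2\,n/(s\sqrt\delta)$, which is at most $H^{1-\delta}$, and $u=\lceil\log K/\lambda\rceil\le s$. By (8), the bound (9) is at most $2^{-s}$.

(b) Let $m$ be the stated bound. Then $u\ge s/\ell$. Take $\delta=1/\ell$, $K=H/e\le H^{1-\delta}$ and $u_0=\lceil\log K/\lambda\rceil\le s/\ell$. By (3), (8) and $H^{u_0}\le e^s$,
$$T_u\le H^{-(u-u_0)}T_{u_0}\le(C\sqrt\ell)^sH^{-m}.$$
Thus (9) is at most $(n/s)^s(\ell^4/Q)^m\le\ell^{-2m}$. ■

### 4.2. Necessary number of sensors

The first obstruction comes from the zeros alone, whatever the values of the other entries.

**Lemma 9.** *Let $n/s\le Q$. If a real $m\times n$ matrix has at most $pmn$ nonzero entries and every $s$ of its columns are independent, then*
$$m\ge s+(\log(n/s)-2)/\lambda. \tag{10}$$
*The random variable $m_*$ satisfies the same bound with probability at least $1-e^{-cs}$.*

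*Proof.* Let $u=m-s+1\ge1$. If $u>\ell/p$, then (10) holds because $\log(n/s)\le\ell$. Otherwise choose $u$ distinct rows uniformly at random. A column with $w$ nonzero entries vanishes on them with probability at least $(1-w/(s-1))_+^u$. By convexity, the expected number of such columns is at least
$$n\Big(1-\frac{pm}{s-1}\Big)^u\ge n(1-p)^u\Big(1-\frac{2pu^2}{s-1}\Big)\ge\frac n2(1-p)^u.$$
These columns lie in a space of dimension $s-1$, so there are fewer than $s$ of them. Hence $u>\log(n/2s)/\lambda$, which gives (10).

For the random matrix, let $u=\lfloor\log(n/2s)/\lambda\rfloor$. The number of columns vanishing on the first $u$ rows is binomial with mean at least $2s$. It is at least $s$ with probability at least $1-e^{-cs}$, and then $m_*\ge s+u$. ■

The second obstruction comes from the bounded amplitudes. We use the following theorem of Frankston, Kahn, Narayanan and Park [17]. Suppose a probability measure on the $s$-subsets $U$ of a finite set $X$ satisfies $\mathbb P\{T\subset U\}\le\alpha^{|T|}$ for every $T\subset X$. Then a uniformly random subset of $X$ of any given size at least $C\alpha|X|\log s$ contains a set in the support of the measure, with probability tending to one as $s\to\infty$.

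**Lemma 10.** *If $n\ge Cs(12Q)^{m/s}\log s$, then with probability tending to one there are two disjoint sets of $k$ columns of $\boldsymbol A$ with equal sums.*

*Proof.* Two independent sums of $k$ copies of $\xi$ agree with probability $I_s$. Each sum has variance at most $Q^2/2$, so it puts mass at least $1/2$ on a set of at most $3Q$ integers. By Cauchy–Schwarz, $I_s\ge1/(12Q)$.

Let $\mu$ be the law of a column. Take $s$ independent columns and condition on the first $k$ having the same sum as the last $k$. By Lemma 1(a), any $t$ of the conditioned columns take given values $\boldsymbol a_1,\dots,\boldsymbol a_t$ with probability at most
$$(I_{s-t}/I_s)^m\prod_{i}\mu(\boldsymbol a_i)\le(12Q)^{mt/s}\prod_i\mu(\boldsymbol a_i).$$
Here we used $I_0=1$ and Jensen's inequality $I_{s-t}\le I_s^{1-t/s}$.

For a large integer $D$, let $\Omega$ contain $\lceil D\mu(\boldsymbol a)\rceil$ labeled copies of each $\boldsymbol a\in\{0,\dots,M\}^m$, and let $X=\{1,\dots,s\}\times\Omega$. Represent the $i$-th conditioned column by the pair consisting of $i$ and a uniformly chosen copy of that column. This defines a measure on $s$-subsets of $X$ with $\alpha=(12Q)^{m/s}/D$, and $|X|\le2sD$ for large $D$.

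By the quoted theorem, $n$ elements sampled from $X$ without replacement contain such a subset with probability tending to one. As $D\to\infty$, the joint law of the $n$ corresponding columns converges to $\mu^{\otimes n}$. ■

The last three lemmas yield the main result.

**Theorem 11.** *Let $s=2k$, $Q=M\sqrt{ps}$, $\ell=\log(sM)$ and $\lambda=\log\frac1{1-p}$. Assume $p\le1/2$, $n\ge2s$ and $ps\ge\ell^{20}$. The following hold with probability tending to one as $k\to\infty$, uniformly in the other parameters.*

*(a) If $\delta\in[1/\ell,1/2]$ and $n/s\le Q^{1-\delta}/\ell^4$, then*
$$\frac{\log(n/s)-2}{\lambda}\le m_*-2k\le\frac{\log(n/s)+\frac12\log(1/\delta)+C}{\lambda}.$$

*(b) If $n/s\ge Q/\ell^5$, then*
$$\frac{2k\log(n/s)}{\log(Q\ell^6)}\le m_*\le\Big\lceil\frac{2k\log(n/s)}{\log(Q/\ell^6)}\Big\rceil .$$

*Case (a) with $\delta=1/\ell$ includes all $n/s\le Q/\ell^5$, so the two cases cover every $n\ge 2s$.*

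*Proof.* The upper bounds are Lemma 8, and the lower bound in (a) is Lemma 9.

Let $\bar m$ be the lower bound in (b). Since $Q\ge\ell^{10}$, we have $\bar m/s\ge5/16$. Hence
$$(12Q)^{\bar m/s}=\frac ns\Big(\frac{12}{\ell^6}\Big)^{\bar m/s}\le\frac{3n}{s\,\ell^{15/8}}.$$
Lemma 10 applies with $m=\lfloor\bar m\rfloor$, so $m_*>\bar m$. The final assertion follows from $Q^{1/\ell}\le e$. ■

In particular, the excess $m_*-2k$ is $O(\ell/p)=O(k/\ell^{19})$ when $n/s\le Q/\ell^5$, and it is at least $k/\ell$ when $n/s\ge Q\ell^7$.

**Corollary 12.** *Fix $\varepsilon\in(0,1/2)$ and let $4k\le n\le k^{3/2-\varepsilon}$. For independent entries uniform on $\{0,1\}$, or on $\{-1,1\}$,*
$$m_*=2k+\log_2(n/k)+O_\varepsilon(1)$$
*with probability tending to one as $k\to\infty$. Every matrix over either alphabet needs at least $2k+\log_2(n/k)-3$ rows.*

*Proof.* For $\{0,1\}$, apply Theorem 11(a) with $p=1/2$, $M=1$ and $\delta=\varepsilon$.

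For $\{-1,1\}$, multiply each column by its first entry, then subtract each later row from the first and divide by two. The later rows become independent uniform $0/1$ rows, and column dependencies are preserved. So one extra row suffices.

For any matrix over either alphabet, let $u=\lfloor\log_2(n/s)\rfloor$. Some $s$ columns agree on the first $u$ rows, so they have rank at most $m-u+1$. Their independence forces $m\ge s+u-1$. ■

## 5. CONCLUSIONS

Under assumption (1), we have determined the number of sensors at which the sparse-integer ensemble of [2] identifies all $k$-sparse signals. Once $M\sqrt{pk}$ exceeds $n/k$ by a polylogarithmic factor, the random matrix essentially matches the best real matrix of the same density. The cost of sparsity is then an additive term of about $\log(n/k)/\log(1/(1-p))$ sensors. The results are asymptotic and concern noiseless uniqueness. They do not supply an efficient decoder, and they leave open the densities with $2pk<\log^{20}(2kM)$.
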